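# Multiplicative Pattern Databases Converge at a Polynomial Rate on Populations of Identical Components

Claude

*Autonomous unpublished manuscript*

## Abstract

In goal-probability maximization, the values of independent pattern databases (PDBs) can be multiplied admissibly. We ask how accurate the product is. We answer this for *populations*: tasks consisting of independent copies of one finite MDP, which all receive the same action and must be in the goal simultaneously. We prove that, in every state with $N$ copies, the goal probability is a maximum of products of per-copy values, up to an error of $CN^{-\gamma}$ in each factor. The constants $C,\gamma>0$ depend only on the copied MDP. Consequently, for a fixed MDP and fixed initial proportions with positive goal probability, patterns of size $\mathrm{poly}(1/\varepsilon)$ give the exponential decay rate of the goal probability within a factor $1+\varepsilon$. The degree of the polynomial must depend on the MDP. The rate can be approximated algorithmically from the MDP, but comparing it exactly with a threshold is undecidable. Adding one uncopied binary variable makes even approximation impossible.

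## Introduction

Goal-probability maximization, *MaxProb*, asks for an MDP policy that is as likely as possible to reach the goal. Heuristic search for MaxProb needs upper bounds on that probability. Klößner et al. (2021) obtain such bounds from PDBs, and prove that the values of *independent* patterns can be multiplied. Their theorem does not say how close the product comes to the truth, or how large the patterns must be. Pattern refinement yields the perfect heuristic in the limit (Klößner et al. 2022), but a pattern may then contain every variable.

The basic setting for these questions is a population of identical, independent components, called *tokens*. Every disjoint pattern collection is then multiplicative. Yet the task does not decompose, because one action must serve all tokens, whereas each PDB picks its own.

What is known about this model is qualitative. Bertrand et al. (2019) introduced population control. Colcombet, Fijalkow, and Ohlmann (2021) proved it decidable whether the goal probability is 1 for every population size, and Gimbert, Mascle, and Totzke (2024) proved that problem EXPTIME-complete. In all other cases the goal probability decays exponentially, and these results do not determine the rate. The obvious limit model is a probabilistic automaton, whose value cannot be approximated (Condon and Lipton 1989; Madani, Hanks, and Condon 2003). It is also the wrong limit, because a policy can isolate tokens and react to them one at a time.

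Here we determine the rate, and bound how quickly PDBs approach it. For every finite component we construct a set $W$ of value vectors such that, in every state $s$ with $N$ tokens,

$$\max_{w\in W}\prod_{i=1}^N w(s_i)\;\le\;\mathcal V^*(s)\;\le\;\max_{w\in W}\prod_{i=1}^N\bigl(w(s_i)+CN^{-\gamma}\bigr).$$

The constants $C,\gamma>0$ depend on the component. The set $W$ is generated by finitely many operators of three kinds: applying an action, relocating all tokens almost surely, and sending tokens on excursions one at a time.

For a fixed component and fixed solvable initial proportions, it follows that patterns of size $K$ lose only a factor $1+O(K^{-\gamma})$ per token. This gives an approximation scheme for the rate that is polynomial in $1/\varepsilon$. A seven-state example shows that no exponent $\gamma$ works for all components. We also show that the rate is approximable when the component is part of the input, and give two undecidability results that delimit this.

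The formula is analogous to that of Berger and Wang (1992) for the joint spectral radius, where submultiplicative upper bounds meet constructive lower bounds. From the work on population control we borrow token isolation, the use of Dickson's lemma, and the idea of hiding real tokens among simulated ones. Our search for groups of states with little traffic between them is inspired by the decomposition–separation theorem for Markov chains (Sonin 2008).

## Preliminaries

A *component* $\mathcal M$ has a finite state set $Q$, a finite action set $\mathcal A$, a rational stochastic matrix $P_a$ for each action, and goal states $G\subseteq Q$. Let $p$ be its smallest positive transition probability. The *population* $\mathcal M^N$ has states $Q^N$, goal states $G^N$, and transitions
$$\mathcal T(s,a,t)=\prod_i P_a(s_i,t_i).$$
Preconditions can be modeled by a dead-end state, and several types of token by a disjoint union. The projection onto any $K$ tokens is $\mathcal M^K$.

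A *move* is an action or the decision to stop. Policies may use history and randomness, and stop almost surely (a.s.). The maximal probability $\mathcal V^*(s)$ of stopping in a goal state depends only on the count vector $z\in\mathbb N^Q$ of $s$. We write $w^z=\prod_q w(q)^{z(q)}$, with $0^0=1$.

We use three standard facts.

- Finite MDPs have optimal memoryless deterministic policies for reachability (Puterman 1994). Hence a target reachable with probability arbitrarily close to 1 is reachable a.s.
- A policy can simulate additional tokens, so removing tokens never hurts.
- Every subset of $\mathbb N^d$ has finitely many minimal elements (Dickson's lemma).

We need the independence theorem of Klößner et al. (2021) for payoffs that depend on the whole run. Their argument carries over. For a bounded payoff $F\ge0$ on the finite runs of a group of tokens, let $\mathrm{val}(F)$ be the supremum of $\mathbb E F$ when that group is controlled alone.

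**Lemma 1** *For disjoint groups with payoffs $F_1,\dots,F_r$, every policy satisfies $\mathbb E\prod_jF_j\le\prod_j\mathrm{val}(F_j)$.*

*Proof.* The optimal remaining payoff of group $j$, given its history, does not increase in expectation under any action, and it is at least $F_j$ on stopping. Given the action, the groups move independently. So the product of these values is a bounded supermartingale. □

In particular, $\mathcal V^*(nx)$ is submultiplicative in $n$ for each count vector $x\neq0$. By Fekete's lemma the *rate*
$$\lambda(x)=\lim_n\mathcal V^*(nx)^{1/n}$$
exists. If $K$ divides $n$, splitting $nx$ into patterns of composition $Kx$ gives the admissible heuristic $h^K(nx)=\mathcal V^*(Kx)^{n/K}$.

Our running example has a rational parameter $0<\rho<1$. All tokens start in *pool*, and the goal state *done* is absorbing.

- `pick` sends *pool* and *picked* to either of the two, with equal probability.
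- `start` sends *picked* to *left* or *right* with equal probability, and *pool* to *busy*.
- `wait` keeps *pool* in place. A *busy* token returns to *pool* with probability $1/2$ and otherwise stays. A token in *left* or *right* stays with probability $\rho$. Otherwise it *expires*, to *done* or *lost* with equal probability.
- `cash-left` sends *left* to *done* and keeps *pool* in place. `cash-right` is symmetric.

All other cases lead to *lost*. By repeating `pick`, a policy can start one token at a time. That token can be cashed if it outlives all busy tokens, which becomes unlikely in a large population.

## Product Lower Bounds

We first construct $W$, and then analyze the operator that depends on feedback about single tokens.

### Three Operators

**Definition 1 (Transfer)** *Let $S\subseteq Q$. A map $f:S\to Q$ is a* transfer *if, from every tuple $s$ over $S$, the tuple $(f(s_i))_i$ is reachable a.s.*

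Let $\mathcal J$ partition a set $S\subseteq Q$ into *blocks*. A token starting in $S$ has its initial block as its *home*. We record the home as a label, so that the token occupies a *place* in $Q\times\mathcal J$. A *crowd* is a multiset of places.

A crowd is *safe* if some policy a.s. stops with all its tokens at home. An action is safe for a crowd if all its outcomes are safe. Stopping is safe if all tokens are at home. Sub-crowds inherit these properties. For a set $T$ of places, $nT$ has $n$ tokens in each place of $T$. We call $T$ safe if every $nT$ is safe.

**Definition 2 (Scout Value)** *Fix $g\in[0,1]^Q$. Consider a safe crowd $b$ and one additional token, the* scout*, in state $q$. Let $v(q,b)$ be the maximal expectation of $g$ at the scout's final state, over policies that a.s. stop with $b$ at home. For safe $T$, let $v(q,T)=\lim_n v(q,nT)$. Let $v_g(q)=v(q,H)$, where $H$ is the set of home places.*

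These values are nonincreasing in $b$ and in $T$. The maximum is attained: restrict to safe moves and add 1 to the payoff, so that an optimal memoryless policy stops a.s.

Let $[w]$ be the vector that equals the minimum of $w$ on each block, and is 0 outside $S$.

**Definition 3** *$W\subseteq[0,1]^Q$ is the closure of the set of vectors obtained from the indicator vector of $G$ by finitely many of the following operators:*

- Step: *$w\mapsto P_aw$, for an action $a$.*
- Transfer: *$w\mapsto w\circ f$ on $S$ and $0$ elsewhere, for a transfer $f:S\to Q$.*
- Excursion: *$w\mapsto[v_{[w]}]$, for a partition $\mathcal J$ of a subset of $Q$.*

The operators are 1-Lipschitz in the maximum norm, so they map the compact set $W$ into itself.

**Lemma 2** *$\mathcal V^*(z)\ge w^z$ for all $w\in W$ and all $z$.*

*Proof.* The inequality holds for the indicator of $G$, and is clearly preserved by limits, steps and transfers. For an excursion we may assume that all tokens start in $S$. Make each token the scout in turn, with payoff $[w]$, while all others must return to their current blocks. Give up if a scout ends outside $S$. A token changes its block only in its own turn. Given the earlier turns, its expected payoff is at least $[v_{[w]}]$ at its initial state. So the expected product of the final values of $w$ is at least $[v_{[w]}]^z$. □

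In the running example, one excursion with blocks $\{pool\}$ and $\{done\}$ gives $w(pool)\ge1/2$.

### Convergence of Scout Values

Let $Ta$ be the set of possible $a$-successors of the places in $T$. Consider pairs $(q,T)$ with $T$ safe. Say that $(q,T)$ *leads to* a set $\Gamma$ of such pairs if, from every $(q,nT)$, one can a.s. reach some $(r,b)$ with $b$ supported on $T'$ and $(r,T')\in\Gamma$. Directly from the definitions:

- (a) $v(q,T)\ge g(q)$ if $T\subseteq H$.
- (b) $v(q,T)\ge\sum_rP_a(q,r)\,v(r,Ta)$ if $Ta$ is safe.
- (c) $v(q,T)\ge\min_\Gamma v$ if $(q,T)$ leads to $\Gamma$.

**Lemma 3** *The function $v$ is the least $[0,1]$-valued solution of (a)–(c). Moreover, $v(q,nH)\le v_g(q)+C_0n^{-\gamma_0}$ for all $n\ge1$, where $C_0,\gamma_0>0$ depend only on $\mathcal M$.*

*Proof.* **Convergence for fixed $g$.** Let $\mathrm{err}(n)=\max_{q,T}\bigl(v(q,nT)-v(q,T)\bigr)$, which tends to 0. Let $\sigma>0$ be smaller than all nonzero differences among the finitely many numbers $g(q)$, $v(q,T)$ and $\sum_rP_a(q,r)v(r,T)$. Let $\ell$ be the number of places. Given $\xi>0$, we choose integers $h$, $R$, $\Lambda$ sufficiently large, in this order, and then let $n$ grow.

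Run an optimal policy from $(q,nT_0)$, with states $(q_t,b_t)$ and actions $a_t$. Independently of the run, mark $h$ random tokens in each place of $T_0$, and let $b_t'$ be the marked crowd. Then $v(q_t,b_t)$ is a martingale and $v(q_t,b'_t)$ is a supermartingale. The difference $v(q_t,b'_t)-v(q_t,b_t)$ is nonnegative and starts at most at $\mathrm{err}(h)$. Call it an *alarm* if this difference reaches $\sigma/2$. By the maximal inequality, an alarm has probability at most $2\,\mathrm{err}(h)/\sigma$.

Let $T_t$ be the set of places holding at least $n/\Lambda$ tokens. Let $U_t\supseteq T_t$ be the set of those holding at least $n'=\lfloor pn/(2\Lambda)\rfloor$. We have:

- Every place of $T_t$ has a successor in $U_{t+1}$, by the pigeonhole principle.
- $T_ta_t\subseteq U_{t+1}$ except with conditional probability $e^{-\Omega(n)}$, by Chernoff's bound.
- For large $n$, the sets $T_t$, $U_t$ and $T_ta_t$ are safe, since there are only finitely many sets of places.
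- At any one time chosen without knowing the marks, all marked tokens lie in $T_t$, except with probability $h\ell/\Lambda$.

Put $Y_t=v(q_t,U_t)$, so that $v(q_t,b_t)\le Y_t+\mathrm{err}(n')$. Call time $t$ *thin* if $v(q_t,T_t)>Y_t$. Call it *risky* if an action is taken and $Y_{t+1}>v(q_{t+1},T_ta_t)$ has positive conditional probability. Let $\tau$ be the earliest of the first thin time, the $R$-th risky time, and the time of stopping. In the first two cases, call $\tau$ *early*.

Suppose that the marked tokens lie in $T_t$. If $t$ is thin, there is an alarm. If $t$ is risky, some possible value $(r,U)$ of $(q_{t+1},U_{t+1})$ has $v(r,U)\ge v(r,T_ta_t)+\sigma$. With probability at least $p^{h\ell+1}$, the scout moves to $r$ and all marked tokens move into $U$. This causes an alarm unless $T_ta_t\not\subseteq U_{t+1}$. Hence
$$\Pr[\tau\text{ early}]\le\frac{2\,\mathrm{err}(h)}\sigma+\Bigl(1-\tfrac12p^{h\ell+1}\Bigr)^R+\frac{(R+1)h\ell}\Lambda\le\xi .$$

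For $t<\tau$ we have
$$Y_t=v(q_t,T_t)\ge\sum_rP_{a_t}(q_t,r)\,v(r,T_ta_t),\qquad v(q_{t+1},T_ta_t)\ge Y_{t+1},\tag{1}$$
except that the last inequality may fail, with probability $e^{-\Omega(n)}$, at each of fewer than $R$ risky times. If $\tau$ is not early, then $U_\tau\subseteq H$, and
$$v(q_\tau,b_\tau)=g(q_\tau)\le Y_\tau.\tag{2}$$
Optional stopping gives
$$v(q,nT_0)=\mathbb E\,v(q_\tau,b_\tau)\le v(q,T_0)+\xi\,\mathrm{err}(n')+Re^{-\Omega(n)}.\tag{3}$$
Taking $\xi=1/2$, we get $\mathrm{err}(n)\le\frac12\mathrm{err}(n')+e^{-\Omega(n)}$. Since $n'$ is a constant fraction of $n$, the error decays polynomially.

**Least solution.** Let $v^*\le v$ be the least solution, and suppose that $\Delta=\max(v-v^*)>0$. Among the maximizing pairs, take $(q,T_0)$ with $v_0=v(q,T_0)$ largest. Let $\Gamma$ be the set of pairs with $v^*>v_0-\Delta$. We show that $(q,T_0)$ leads to $\Gamma$, which contradicts (c) for $v^*$.

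The left side of (3) is at least $v_0$, and every strict inequality in (1) or (2) loses at least $\sigma$. So, with probability at least $1-\xi-o(1)$, $\tau$ is not early and all of these are equalities. Then $Y_t$ remains $v_0$ until one of two things happens.

- The policy stops with $g(q_t)=v_0$. Then $(q_t,T_t)\in\Gamma$ by (a).
- The possible values $v(r,T_ta_t)$ have mean $v_0$ but are not all equal. One of them exceeds $v_0$, and there $v-v^*<\Delta$. Then $(q_t,T_t)\in\Gamma$ by (b).

At that time the marked tokens lie in $T_t$, except with probability $\xi$. The unmarked tokens can be simulated. As $\xi$ can be arbitrarily small and $h$ arbitrarily large, $(q,T_0)$ leads to $\Gamma$.

**Uniformity.** Being the least solution of (a)–(c) is a formula of linear real arithmetic in $g$ and $v$. By quantifier elimination and continuity, $[0,1]^Q$ is a finite union of polytopes on each of which $v_g(q)$ is affine in $g$. Since $v(q,nH)$ is convex in $g$, the difference is largest at a vertex. There are finitely many vertices and finitely many partitions. □

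## The Matching Upper Bound

For $0<\delta\le1$ and a distribution $x$ on $Q$, let
$$\Phi(x)=\max_{w\in W}\sum_qx(q)\log\bigl(\delta+w(q)\bigr).$$
We will show that raising $\Phi$ by $k$ with $N$ tokens has probability at most about $e^{-kN}$. We first treat phases in which few tokens change blocks, and then single steps. Any counterexample to the theorem will have to contain a counterexample of one of these two kinds.

Call a partition *mixing* if, from every tuple over $S$, every tuple with all tokens at home is reachable a.s. Fix $D\ge1$ such that:

- Every map that is not a transfer, and every partition that is not mixing, fails on a tuple of at most $D$ tokens.
- Every move that is unsafe for a crowd is unsafe for a sub-crowd of at most $D$ tokens.

The first requirement can be met by finiteness, and the second by Dickson's lemma. Fix $p_0>0$ such that, with at most $D$ tokens, every optimal reachability probability below 1 is at most $1-p_0$. After an unsafe move, a crowd of any size fails to end at home with probability at least $p_1=p^Dp_0$.

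### Slow Phases

Multiplicativity lets us study a rare event through small samples of tokens.

**Lemma 4** *Let an event $\mathcal E$ have probability at least $e^{-kN}$ under some policy. Suppose that the initial state contains $r\ge1$ disjoint copies of a tuple $s$. Let $F$ be a payoff for $s$ with $\log F$ bounded and $\mathrm{val}(F)\le1$. Then a uniformly random copy of $s$ satisfies $\mathbb E[\log F\mid\mathcal E]\le kN/r$.*

*Proof.* For $r$ disjoint copies, Jensen's inequality and Lemma 1 give
$$\mathbb E\Bigl[\sum_j\log F_j\Bigm|\mathcal E\Bigr]\le\log\mathbb E\Bigl[\prod_jF_j\Bigm|\mathcal E\Bigr]\le kN.$$
Average over all permutations of tokens that share their initial state. □

The *flow* of a run is the empirical distribution, over the tokens, of the pair (initial state, final state).

**Lemma 5** *Fix $c\ge1$. For every sufficiently large integer $B$ and all sufficiently small $\mu>0$, the following holds with $\eta=\mu^B$, $\delta\in[\mu,1]$ and $N\ge\eta^{-2}$. Suppose that a policy for $N$ tokens produces a flow $\pi$, with marginals $x$ and $y$, with probability at least $e^{-kN}$. Suppose that a partition of a set $S$ satisfies:*

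1. *$x(q),y(q)\ge\mu$ for $q\in S$, and $x(q),y(q)\le\eta^2$ for $q\notin S$.*
2. *$\pi(q,r)\ge\mu^3$ whenever $q,r$ share a block.*
3. *$k\le\eta\mu^{-c}$, and the pairs not sharing a block have total mass $\chi\le\eta\mu^{-c}$.*

*Then $\Phi(y)-\Phi(x)\le k+\eta\mu^2$.*

*Proof.* Write $\mathrm{poly}$ for a factor $\mu^{-O(1)}$ whose exponent may depend on $\mathcal M$ and $c$, but not on $B$. Let $\mathcal E$ be the event that the flow is $\pi$, and let $\kappa(q,r)=\pi(q,r)/x(q)$ for $q\in S$.

**Step 1: the partition is mixing.** Let $s$ be a tuple over $S$ of length at most $D$. There are at least $\mu N/(2D)$ disjoint copies of $s$. On $\mathcal E$, the final tuple of a random copy is within total variation distance $D^2/(\mu N)$ of $\nu=\bigotimes_i\kappa(s_i,\cdot)$.

Let $\varphi$ be a $[0,1]$-valued function of the final tuple, and let $t=\sqrt\eta$. Since $e^{t\varphi}\le1+t\varphi+t^2$, the payoff $\exp(t\varphi-t\,\mathrm{val}(\varphi)-t^2)$ has value at most 1. Lemma 4 gives
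$$\mathbb E_\nu\varphi\le\mathrm{val}(\varphi)+\mathrm{poly}\cdot\sqrt\eta.$$
The final distributions achievable from $s$ form a convex set. By the minimax theorem, one of them is within distance $\mathrm{poly}\cdot\sqrt\eta$ of $\nu$.

The corresponding policy hits any prescribed tuple with all tokens at home with probability at least $\mu^{3D}/2$. It leaves some token away from home with probability at most $\mathrm{poly}\cdot\sqrt\eta$. Repeating such policies, we reach the prescribed tuple with probability greater than $1-p_0$. So the partition is mixing.

**Step 2: a single token cannot gain.** Choose $w\in W$ maximizing $\sum_{q\in S}y(q)\log(\delta+w(q))$. By Step 1, sending each block to its best state is a transfer, so $w$ is constant on blocks. Let $g=[w]$. On $S$, the vector $v_g$ is at least $g$, and it is constant on blocks by mixing. Since an excursion cannot improve $w$, we have $v_g=g$ on $S$. With $u=\delta+g$, assumption 1 gives
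$$\Phi(y)-\Phi(x)\le\sum_{q\in S,\,r\in Q}\pi(q,r)\log\frac{u(r)}{u(q)}+\mathrm{poly}\cdot\eta^2.\tag{4}$$

Let $\alpha=\mu^{c+4}$. Give a token that starts in $q\in S$ and ends in $r$ the *score* 1 if it is at home, and $(1-\alpha)u(r)/u(q)$ otherwise. Scores lie in $[\mu/4,2/\mu]$. By Lemma 3, there is an integer $m_0\le\mathrm{poly}$ with
$$\delta+v(q,m_0H)\le u(q)/(1-\alpha)\qquad\text{for all }q\in S.$$
We claim:

$(*)$ *Suppose that a token starting in $S$ has at least $m_0$ companions starting in each state of $S$. Under any policy that a.s. stops with the companions at home, its expected score is at most 1.*

Otherwise the token ends away from home with positive probability, and conditional on this, the expectation of $u$ exceeds $u(q)/(1-\alpha)$. Whenever the token ends at home, mixing lets us restore the initial tuple and try again. The resulting policy contradicts the choice of $m_0$.

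**Step 3: a payoff for groups.** Let $m=(m_0+D)/(\alpha\mu)$. Consider a group $Z$ with $\lfloor mx(q)\rfloor\ge m_0+D$ tokens in each $q\in S$. Call a subset of $Z$ *violated* if some move of the run is unsafe for it. Call $Z$ *bad* if $Z\setminus\{i\}$ is violated for every $i\in Z$. Let $F$ be $\mu/4$ if $Z$ is bad, and the product of the scores otherwise. We show that $\mathrm{val}(F)\le1$.

A policy about to make $Z$ bad can instead bring some unviolated $Z\setminus\{i\}$ home by safe moves, earning at least $\mu/4$. So assume that $Z$ never becomes bad. Then at most one token ends away from home, and therefore
$$F-1=\sum_{i\in Z}(\mathrm{score}_i-1).$$
If $Z$ is never violated, then $F=1$. Otherwise, condition on the history up to the choice of the first move that is unsafe for $Z$. Let $s'$ be the current tuple, and let $Z'$ be a set of at most $D$ tokens for which this move is unsafe. Any set $Z\setminus\{i\}$ that remains unviolated has $i\in Z'$. So $Z\setminus Z'$ ends at home a.s.

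The tuple $s'$ is reachable a.s. from the initial tuple. Indeed, replay the safe actions that led to it. If an outcome differs, the group is still safe, so bring it home, restore the initial tuple, and retry. Now append the remainder of the given policy. Applying $(*)$ to any $i\in Z'$, with companions $Z\setminus Z'$, shows that its conditional expected score is at most 1. Hence $\mathbb EF\le1$.

**Step 4: bad groups are very rare.** Let $F'$ be 1 if $Z$ is unviolated, $1+p_1/2$ if $Z$ is violated but ends at home, and $1/2$ otherwise. By the choice of $p_1$, $\mathrm{val}(F')\le1$. On $\mathcal E$, a random group fails to end at home with probability at most $m\chi$. Lemma 4, with $r=\lfloor N/m\rfloor$, therefore shows that a random group is violated with conditional probability at most $\mathrm{poly}\cdot\eta$.

For a fixed run, let $\beta$ be the probability that a group is violated when its members are drawn independently from their initial states. Drawing with replacement changes probabilities by at most $\mathrm{poly}\cdot\eta^2$. By Markov's inequality, $\beta\le\mathrm{poly}\cdot\eta$ on an event $\mathcal E'\subseteq\mathcal E$ of at least half the probability.

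A bad group contains violated sets $Z_0,\dots,Z_D$, each of size at most $D$, with empty intersection. To find them, take one such set $Z_0$ and, for each of its members, another that avoids this member. Repeat sets if necessary.

Finner's (1992) inequality states that $\Pr[\bigcap_jE_j]\le\prod_j\Pr[E_j]^{1/D}$ if the events $E_j$ are determined by independent variables, each used by at most $D$ of the events. So given sets $Z_0,\dots,Z_D$ with empty intersection are all violated with probability at most $\beta^{1+1/D}$. There are at most $(m+1)^{D(D+1)}$ choices of these sets. Thus, on $\mathcal E'$, a random group is bad with probability at most $\mathrm{poly}\cdot\eta^{1+1/D}$.

**Step 5: conclusion.** Apply Lemma 4 to $F$ and $\mathcal E'$. By Step 4,
$$\sum_{q\in S}\frac{\lfloor mx(q)\rfloor}m\sum_r\kappa(q,r)\log\mathrm{score}(q,r)\le(1+\alpha)k+\mathrm{poly}\cdot\eta^{1+1/D}.$$
Only pairs not sharing a block contribute to the left side. Removing the rounding therefore changes it by at most $\alpha\chi/\mu$. Removing the factor $1-\alpha$ from the scores changes it by at most $2\alpha\chi$. Together with (4), this gives
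$$\Phi(y)-\Phi(x)\le k+4\eta\mu^3+\mathrm{poly}\cdot\eta^{1+1/D}.$$
For large $B$ and small $\mu$, this is at most $k+\eta\mu^2$. □

### Single Steps

Fix a count vector $z^0$ with $N$ tokens and $\mathcal V^*(z^0)>0$. Fix an optimal memoryless deterministic policy that looks only at counts. Define
$$\Psi(z)=\Phi(z/N)-\tfrac1N\log\mathcal V^*(z).$$

**Lemma 6** *Let $N$ be sufficiently large, depending only on $\mathcal M$, and let $\delta\ge1/N$. Conditional on reaching the goal, with probability at least $1/2$, no step increases $\Psi$ by more than $N^{-1/2}$.*

*Proof.* Consider a possible step from $z$ to $z'$, under action $a$, with a larger increase. Let $\Pr[z]$ be the probability of visiting $z$, so that $\Pr[z]\,\mathcal V^*(z)\le\mathcal V^*(z^0)$. We show that the successful runs using this step have probability at most $N^{O(1)}e^{-\sqrt N}\mathcal V^*(z^0)$. A union bound over the polynomially many pairs $(z,z')$ then proves the lemma. Let $w$ attain $\Phi(z'/N)$.

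Suppose first that the policy returns from $z$ to $z$ with probability less than $1-N^{-D-1}$. Then the expected number of visits to $z$ is at most $N^{D+1}\Pr[z]$. Since $P_aw\in W$,
$$\mathcal T(z,a,z')\,e^{N\Phi(z'/N)}\le(\delta+P_aw)^z\le e^{N\Phi(z/N)}.$$
Hence $\mathcal T(z,a,z')\mathcal V^*(z')\le e^{-\sqrt N}\mathcal V^*(z)$, which gives the bound.

Otherwise let $S=\{q:z(q)\ge D\}$. For $q\in S$, let $f(q)$ be a possible $a$-successor of $q$ with the largest value of $w$. We claim that $f$ is a transfer.

Regard $z$ as $N$ numbered slots. On each return, assign the tokens to the slots of their states at random. Conditional on returning, this defines a random permutation of the slots. Place a tuple $s$ over $S$, of length at most $D$, in some slots, and simulate the other tokens. The induced chain on tuples of distinct slots is doubly stochastic, so its mean return time is at most $N^D$. Thus the real tokens return to their slots with probability at least $1-1/N$. Each time they are there, the next step takes them to $f(s)$ with probability at least $p^D$. So $f(s)$ is reached with probability at least $1-p^{-D}/N>1-p_0$, which proves the claim.

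Applying this transfer to $w$ shows that $N\Phi(z'/N)\le N\Phi(z/N)+D|Q|\log(2/\delta)$. Hence $\mathcal V^*(z')\le N^{O(1)}e^{-\sqrt N}\mathcal V^*(z)$. The successful runs using the step have probability at most $\Pr[z]\,\mathcal V^*(z')$, which again gives the bound. □

### The Product Formula

**Theorem 1** *For every component there are $C,\gamma>0$ such that every count vector $z$ with $N\ge1$ tokens satisfies*
$$\max_{w\in W}w^z\le\mathcal V^*(z)\le\max_{w\in W}\bigl(w+CN^{-\gamma}\bigr)^z.$$

*Proof.* The lower bound is Lemma 2. For the upper bound we may assume that $N$ is large, by increasing $C$. Let $d=|Q|$ and $c=d^2+6$, and take $B>c$ as in Lemma 5. Define
$$t^*=2(d^2+d+1),\qquad\gamma=\tfrac14B^{-t^*},\qquad\delta=1/\lfloor N^\gamma\rfloor,\qquad\varepsilon_t=\delta^{B^t},\qquad L=1/\varepsilon_{t^*}\le N^{1/4}.$$
It suffices to show that $\Psi(z^0)>-2\delta$ whenever $\mathcal V^*(z^0)>0$, because $e^{2\delta}(\delta+w)\le w+O(\delta)$. Suppose that $\Psi(z^0)\le-2\delta$.

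**Cutting runs into stages.** Goal states have $\Psi\ge0$. So we can cut every successful run into $L$ stages, at the first times that $\Psi$ reaches $\Psi(z^0)+2\delta i/L$, for $i=0,\dots,L$. On the runs given by Lemma 6, the overshoot is at most $N^{-1/2}\le\delta/L$.

Record the flow of each stage. There are at most $(N+1)^{d^2L}$ records. Fix the likeliest one among those runs, with count vectors $z^0,\dots,z^L$, and put $x_i=z^i/N$. Let $e^{-Nk_i}$ be the probability that stage $i$, started in $z^i$, has its recorded flow. Let $k_{ij}=k_i+\dots+k_{j-1}$. By the strong Markov property,
$$e^{-Nk_{0L}}\,\mathcal V^*(z^L)\ge e^{-O(L\log N)}\,\mathcal V^*(z^0).$$
Also, $e^{-Nk_i}\mathcal V^*(z^{i+1})\le\mathcal V^*(z^i)$ for every $i$. Dividing out the stages before $i$ and from $j$ onward gives $Nk_{ij}\le\log\bigl(\mathcal V^*(z^j)/\mathcal V^*(z^i)\bigr)+O(L\log N)$. Hence, for all $i<j$,
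$$\Phi(x_j)-\Phi(x_i)\ge k_{ij}+\delta\,\frac{j-i}L-O(N^{-3/4}\log N).\tag{5}$$
In particular, $k_{0L}\le1/\delta$. We will find $i<j$ for which Lemma 5 contradicts (5).

**Choosing a scale.** Let $X_0,\dots,X_L$ be the Markov chain on $Q$ in which the law of $(X_i,X_{i+1})$ is the flow of stage $i$. Choose the transition rows of empty states arbitrarily. For $i<L$ and $t\le t^*$, let $\rho_t(i)$ be the least multiple of $\varepsilon_tL$ greater than $i$. Let $h_i^t(q)$ be the law of $X_{\rho_t(i)}$ when started from $X_i=q$. Define
$$S_t(i)=\{q:x_i(q)\ge\varepsilon_t\},\qquad E_t(i)=\{(q,r):\|h_i^t(q)-h_i^t(r)\|_{\mathrm{TV}}\le\varepsilon_t\}.$$
As $t$ grows, $S_t(i)$ grows. The set $E_t(i)$ shrinks, because $\rho_t(i)$ does not increase and Markov transitions contract total variation. So for each $i$, neither set changes from $t$ to $t+2$ for some $t\le t^*-2$.

Fix a $t$ that works for at least $L/t^*$ indices. Put $\mu=\varepsilon_t$, $\eta=\varepsilon_{t+1}=\mu^B$ and $h_i=h_i^t$. Note that $\mu\le\delta$ and $N^{-1/4}\le\varepsilon_{t+2}\le\eta^2$.

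**Choosing an interval.** Classify these indices by $S_t(i)$, by the matrix $h_i$ rounded down to multiples of $\mu/d$, and by $i$ modulo $\eta L$. Some class has at least $\mu^{d^2+1}/\eta$ members. Consider the pairs $i<j$ of consecutive members. At most $1/\mu$ of them have $\rho_t(i)\ne\rho_t(j)$, and we discard those.

On each of the $1/\mu$ windows where $\rho_t$ is constant, $h_i(X_i)$ is a martingale in the Euclidean unit ball. So the quantities $\mathbb E\|h_j(X_j)-h_i(X_i)\|_2^2$ sum to at most $1/\mu$ over the remaining pairs. The same bound holds for the sum of the $k_{ij}$. Hence some pair satisfies $j-i\ge\eta L$ and
$$k_{ij}+\mathbb E\|h_j(X_j)-h_i(X_i)\|_2^2\le4\eta\mu^{-d^2-2}.\tag{6}$$

**Finding the blocks.** Let $S=S_t(i)=S_t(j)$. Both $x_i$ and $x_j$ are at least $\mu$ on $S$ and at most $\eta^2$ elsewhere. Any two rows of $h_i$ are either within distance $\eta$ or more than $\mu$ apart. So $E_t(i)$ is an equivalence relation, and we take its classes on $S$ as blocks.

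Corresponding rows of $h_i$ and $h_j$ are within distance $\mu/2$. For $q,r$ in different blocks, it follows that $\|h_i(q)-h_j(r)\|_2^2\ge\mu^2/d$. By (6), the probability that $X_i$ and $X_j$ do not share a block is at most $\eta\mu^{-d^2-5}$.

Since $\rho_{t+1}(i)\le j$, the laws of $X_j$ from two states of one block are within distance $\eta$. Each state $r\in S$ has $x_j(r)\ge\mu$, and almost all of this mass comes from its own block. Hence $\Pr[X_j=r\mid X_i=q]\ge\mu/2$, and thus $\Pr[X_i=q,X_j=r]\ge\mu^2/2$, whenever $q,r$ share a block.

**Realizing the flow.** Run stages $i,\dots,j-1$ from $z^i$. Condition on their recorded flows, an event of probability $e^{-Nk_{ij}}$. The policy sees only counts, so in each stage the tokens of a state receive their destinations in uniformly random order.

A random token therefore follows the chain $X$. Two independently chosen tokens follow independent copies of it, up to total variation $(L+1)/N$. Indeed, they coincide with probability $1/N$, and sampling without replacement in stage $l$ adds at most $\sum_{q:z^l(q)>0}(z^l(q)/N)^2/z^l(q)=1/N$.

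By Chebyshev's inequality, with conditional probability at least $1/2$, the overall flow is entrywise within $N^{-1/3}\le\eta^2$ of the law of $(X_i,X_j)$. Fix the likeliest such flow, and cut the policy off after sufficiently many steps. All assumptions of Lemma 5 now hold, with $k=k_{ij}+O(\log N/N)$. So
$$\Phi(x_j)-\Phi(x_i)\le k_{ij}+\eta\mu^2+O(\log N/N).$$
But $\delta(j-i)/L\ge\eta\mu\ge N^{-1/4}$, so this contradicts (5). □

## Consequences for Pattern Databases

### Pattern Size

**Theorem 2** *Fix a component and a count vector $x\neq0$ with $\mathcal V^*(x)>0$. Then $\lambda(x)=\max_{w\in W}w^x>0$. There are $C',\gamma>0$ such that, for every $K$ and every multiple $n$ of $K$,*
$$\mathcal V^*(nx)\le h^K(nx)\le(1+C'K^{-\gamma})^n\,\mathcal V^*(nx).$$
*For this fixed component and $x$, the rate can be approximated within a factor $1+\varepsilon$ in time polynomial in $1/\varepsilon$.*

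*Proof.* All $n$ copies of $x$ may follow the same successful run, so $\lambda(x)>0$. Theorem 1 gives
$$\max_{w\in W}w^x\le\mathcal V^*(nx)^{1/n}\le\max_{w\in W}w^x+O(n^{-\gamma}).$$
This identifies $\lambda(x)$. Using the upper bound for $K$ and the lower bound for $n$ gives the accuracy of $h^K$. Finally, take $K=O(\varepsilon^{-1/\gamma})$. Stored by counts, the PDB for $Kx$ has $O(K^{|Q|})$ states, and linear programming solves it in time polynomial in $K$. □

The exponent cannot be made independent of the component.

**Theorem 3** *In the running example, let $\theta=\log_2(1/\rho)$, and start with $n$ tokens in pool. The rate is $1/2$. Every disjoint collection of patterns of size at most $K$ has a product of at least $2^{-n}(1+\rho^2K^{-\theta}/2)^n$.*

*Proof.* Consider $m\le K$ tokens. Start one at a time, wait until no token is busy, and cash the started token if it has not expired. After $\lceil\log_2K\rceil+1$ waits, no token is busy with probability at least $1/2$. Independently, the started token lasts that long with probability at least $\rho^2K^{-\theta}$. So each token succeeds with conditional probability at least $\frac12(1+\rho^2K^{-\theta}/2)$. This proves the bound on the product, and shows that the rate is at least $1/2$.

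For the converse, consider a `start` with $j\ge1$ picked tokens and $r$ pool tokens. Draw the side, lifetime and expiry result of each picked token in advance. Let $q_r$ be the probability that one given token outlives all $r$ busy ones, so that $q_r\to0$.

All $j$ tokens expire to *done* with probability $2^{-j}$. Succeeding by cashing $i\ge1$ of them requires the $i$ longest-lived to outlive the busy tokens and share a side, and the others to expire to *done*. So these $j$ tokens succeed with probability at most
$$2^{-j}\bigl(1+2j\min(1,jq_r)\bigr).$$
For each $\varepsilon>0$ there is an $r_0$ such that this is at most $2^{-j}(1+\varepsilon)^j$ for all $j$ and all $r\ge r_0$. At most $r_0$ such starts have $r<r_0$. Thus the goal probability is at most $(1+2n)^{r_0}(1+\varepsilon)^n2^{-n}$. □

Accuracy $1+\varepsilon$ per token therefore requires $K=\Omega(\varepsilon^{-1/\theta})$ in large populations. The degree $1/\theta$ is unbounded as $\rho\to1$.

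### Computing the Rate

Our proofs give no explicit values for $C$ and $\gamma$. Nevertheless, an algorithm can recognize when the patterns are large enough.

We use the following result of Colcombet, Fijalkow, and Ohlmann (2021, Sections 4–6). Given a component with an absorbing target state, one can compute the set of count vectors from which all tokens can be brought to the target a.s. The set is returned as a finite union of sets $\{z:z\le a\}$ with $a\in(\mathbb N\cup\{\infty\})^Q$.

**Theorem 4** *Given a component, a count vector $x\ne0$ with $\mathcal V^*(x)>0$, and a rational $\varepsilon>0$, one can compute $K$ and a rational $\underline\lambda$ such that, for all multiples $n$ of $K$,*
$$\underline\lambda^n\le\mathcal V^*(nx)\le h^K(nx)\le\bigl((1+\varepsilon)\underline\lambda\bigr)^n.$$

*Proof.* The cited result decides which maps are transfers, which sets of places are safe, and which pairs lead to which sets $\Gamma$. To apply it, label tokens by their initial state or home, and put the scout in a separate copy of $Q$. For each allowed final support, add an action that sends this support to the target and all other nontarget states to a dead end.

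By Lemma 3, all operators of Definition 3 can then be listed and evaluated exactly on rational vectors. Enumerate integers $K$ and generated vectors $w$ until $\mathcal V^*(Kx)\le((1+\varepsilon)w^x)^K$. This terminates by Theorem 2. Output $K$ and $\underline\lambda=w^x$. □

Two natural strengthenings are impossible.

**Theorem 5** *(i) Given a component and $x$, it is undecidable whether $\lambda(x)>1/2$. (ii) If a task may contain one independent binary variable besides its $n$ tokens, then no algorithm approximates the rate within additive error $1/5$.*

*Proof.* View a probabilistic automaton as a component, with $x$ a single token in its initial state. Let $\mathrm{acc}(y)$ be the acceptance probability of a word $y$, and let $\nu=\sup_y\mathrm{acc}(y)$. No algorithm distinguishes $\nu\ge3/4$ from $\nu\le1/4$ (Condon and Lipton 1989; Madani, Hanks, and Condon 2003).

(i) Let every action send a token to an absorbing goal state with probability $1/4$, to a dead end with probability $1/4$, and otherwise act as before. A word $y$ now succeeds with probability $\frac12+2^{-|y|}(\mathrm{acc}(y)-\frac12)$ per token. So $\nu>1/2$ implies $\lambda(x)>1/2$.

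Now let $\nu\le1/2$ and fix $T$. A successful run either stops after fewer than $T$ actions, or has lost no token after $T$ actions. Summing over the finitely many words of length at most $T$ gives $\lambda(x)\le\frac12+2^{-T}$. As $T$ is arbitrary, $\lambda(x)\le1/2$.

(ii) Add one bit that the goal requires to be intact, and that each action destroys permanently with probability $1-1/(2|\mathcal A|)$. The goal probability with $n$ tokens is at least $(2|\mathcal A|)^{-|y|}\mathrm{acc}(y)^n$ for each word $y$. It is at most the sum of these terms, which is at most $2\nu^n$. So the rate is $\nu$. □

## Conclusion

On populations of identical components, multiplicative PDBs approach the true decay rate at a polynomial speed, and three kinds of operator generate matching lower bounds. The constants depend on the component, and we have not bounded them in terms of its description. Doing so would give complexity bounds for Theorem 4. Another question is whether the vectors in $W$, which bound the goal probability from below in every state, are useful in practical search.
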